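\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\newtheorem{asu}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LS}{\theta^{\mathrm{LS}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}

\begin{document}
\title{What Does a Leave-One-Out Conditional Moment Estimator Estimate from a Binary Instrument?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The debiased smooth minimum distance estimator of Sun (2022) returns precise estimates of a treatment effect and its interactions from one binary instrument. We show that its population Jacobian then has rank at most one, and we determine what is being estimated. Leaving out the own observation supplies the missing equations, which are least squares normal equations. For a randomized binary instrument and any kernel, the estimator is $\sqrt n$ asymptotically normal around the best-fitting parameter value that is compatible with the instrument. Its standard errors shrink at the usual rate but are in general inconsistent. For a randomized instrument with arbitrary support, we derive the limit law under any rank deficiency. The law is a point mass if the first stage uses every contrast of the instrument, and otherwise it spreads over all compatible values. Finally, in a threshold-crossing model with linear selection, the estimator is consistent for all covariate designs if and only if the selection error is binomial. Among selection errors with a positive continuous density, its bias vanishes as the instrument weakens if and only if the error is normal.
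\end{abstract}

\section{Introduction}

A common way to let the effect of an endogenous treatment depend on covariates is to interact the treatment with them. Each interaction adds an endogenous regressor, and the usual response is to interact the instrument as well (Caetano and Escanciano, 2021; Zhao, Ding and Li, 2025). Sun (2022) proposes an estimator, D-RSMD, that is meant to make this unnecessary. It is a Neyman-orthogonal version of the R-SMD estimator of Antoine and Sun (2022), which builds on Bierens (1982), Robinson (1988) and Lavergne and Patilea (2013). In Sun's simulations, D-RSMD uses one binary instrument to estimate an interaction coefficient with almost no bias. Its dispersion is less than half that of an oracle GMM estimator, and its $t$-test has nearly the right size.

This success needs an explanation. Once the controls are partialled out, conditioning on a binary variable yields one equation, and there are at least two unknowns. We ask what the estimator converges to in this situation, and when the limit is the treatment effect.

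Our first answer is that the remaining equations come from the deleted diagonal of the kernel matrix. The diagonal is of relative order $1/n$, but in the unidentified directions nothing competes with it. With a randomized binary instrument, the estimator converges to the least squares fit subject to the one valid moment. It does so at rate $\sqrt n$ and with a normal limit, so the usual symptoms of identification failure are absent (Theorems \ref{t:limit} and \ref{t:normal}). The results allow machine-learned nuisance functions, under conditions on the implementation that we state in Section \ref{s:frame}.

Our second answer locates the boundary of this behavior. For a randomized instrument, discrete or continuous, we obtain the limit law of R-SMD and D-RSMD under any rank deficiency and along local sequences (Theorem \ref{t:general}). The limit is nonrandom exactly when the rank of the first stage is one less than the number of instrument values. Near this case, adding identifying information can make the estimator worse.

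Our third answer is that the accidental estimator is sometimes right. With a binary lottery, it uses as an instrument the treatment residual times the covariate centered at its mean among compliers. In a threshold-crossing model, this instrument is valid in every design exactly when the selection error is a sum of independent copies of the lottery. It is approximately valid under normal errors (Theorem \ref{t:select}). Simulations from a probit model can therefore look excellent, although the assumptions of the method do not imply consistency.

Several strands of earlier work are close. For conventional instrumental variable estimators, Phillips (1989), Choi and Phillips (1992) and Staiger and Stock (1997) show that estimates of unidentified or weakly identified coefficients have random limits. We borrow the device of rotating and rescaling the parameter from that literature. For kernel-based conditional moment estimators, Escanciano (2018) and Tsyawo (2023) study the rank condition and how to test it. Antoine and Lavergne (2014) treat semi-strong identification, and Antoine and Lavergne (2023, 2026) construct identification-robust tests. That removing a constant diagonal subtracts a least squares criterion is familiar from $k$-class and jackknife estimation (Nagar, 1959; Angrist, Imbens and Krueger, 1999). The constrained least squares point is also known: Jakobsen and Peters (2022) target it deliberately, for prediction in under-identified models. To our knowledge, it has not been shown that leave-one-out kernel estimators select this point, and the limit theory and dichotomy below are new.

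The hidden instrument has the form proposed by Lewbel (2012), except for its centering. Zhao, Ding and Li (2025) center covariates at complier means for a different purpose, namely to read the local average treatment effect from an interacted regression. Nizalova and Murtazashvili (2016) and Bun and Harrison (2019) give independence and higher-moment conditions under which the least squares interaction coefficient is consistent. That coefficient is in general biased in a probit model, even as the instrument weakens. Theorem \ref{t:select} shows that centering at the complier mean removes the leading term of this bias.

Section \ref{s:frame} sets up the model and gives two exact results. Section \ref{s:large} contains the asymptotic theory. Section \ref{s:designs} works out the case of a binary instrument, and Section \ref{s:emp} returns to the Oregon Health Insurance Experiment. Proofs are collected in the Appendix.

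\section{Framework and Motivation}\label{s:frame}

We observe an outcome $y$, regressors $P\in\R^p$, controls $X$ and an instrument $Z\in\R^{q_z}$, related by
\begin{equation}\label{e:model}
y=P'\theta_0+f_0(X)+\epsilon .
\end{equation}
The leading case is $P=W(1,X_1')'$ and $\theta_0=(\theta_{w0},\theta_{wx0}')'$, where $W$ is a treatment and $X_1$ is a subvector of $X$. The controls may take values in any measurable space. Put $\tilde y=y-E[y|X]$ and $\tilde P=P-E[P|X]$. Let $K\in\{2,3,\dots,\infty\}$ be the number of points in the support of $Z$. We write $\En$ for sample averages and $\|\xi\|_{n,k}=(\En\|\xi\|^k)^{1/k}$.

\begin{asu}\label{a:model} (Model and kernel)\\
(a) The observations are i.i.d., $E[\epsilon|X,Z]=0$, and $y$ and $P$ have finite fourth moments.\\
(b) $\Sigma=E[\tilde P\tilde P']$ is nonsingular.\\
(c) $\kappa(z,z')=\int e^{it'(z-z')}d\nu(t)\ge0$, where $\nu$ is a symmetric probability measure with support $\R^{q_z}$.
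\end{asu}

Let $\kappa_{jl}=\kappa(Z_j,Z_l)$, and let $\hat y_l$ and $\hat P_l$ estimate $\tilde y_l$ and $\tilde P_l$. The estimator $\hat\theta$ solves
\begin{equation}\label{e:est}
\En[\hat h(\hat y-\hat P'\theta)]=0,\qquad \hat h_l=\frac1n\sum_{j\ne l}\kappa_{jl}(\hat P_j-\hat c_l).
\end{equation}
For R-SMD, $\hat c_l=0$ and we set $c=0$. For D-RSMD (Sun, 2022, Equation (10)), $\hat c_l$ estimates $c(X_l)$, where, for $j\neq l$,
\[
c(x)=\frac{E[\tilde P_j\kappa_{jl}|X_l=x]}{g_\kappa(x)},\qquad g_\kappa(x)=E[\kappa_{jl}|X_l=x].
\]
We call the numerator and denominator the auxiliary regressions. The existing theory assumes that the Jacobian $A=E[\kappa_{jl}(\tilde P_j-c(X_l))\tilde P_l']$ is nonsingular.

It helps to write $\kappa(z,z')=\langle\phi(z),\phi(z')\rangle$ in the reproducing kernel Hilbert space of $\kappa$, so that $\|\phi(z)\|=1$. As $z$ and $z'$ range over the support of $Z$, let $\cH$ be the closed span of the $\phi(z)$, and let $\cH_0$ be the closed span of the contrasts $\phi(z)-\phi(z')$. Abbreviate $\phi=\phi(Z)$ and put
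\[
m_0=E\phi,\quad \bar\phi=\En\phi,\quad m(X)=E[\phi|X],\quad\tilde\phi=\phi-m(X),\quad M=E[\phi\tilde P'],\quad \hat M=\En[\phi\hat P'].
\]
Here $M$ and $\hat M$ map $\R^p$ to $\cH$, and a star denotes the adjoint. Then $g_\kappa=\langle m_0,m\rangle$ and $c=M^*\omega$, with $\omega=m/g_\kappa$ for D-RSMD and $\omega=0$ for R-SMD. Let $r=\rank M$.

\begin{prop}\label{p:rank} (Rank of the Jacobian)\\
Under Assumption \ref{a:model}, $\ker M=\{a:E[a'\tilde P|Z]=0\}$ and $r\le K-1$. Whenever $A$ exists, $a'A=0$ for all $a\in\ker M$, so $\rank A\le r$.
\end{prop}

Orthogonalization thus cannot raise the rank. With a binary instrument and $p\ge2$, Assumption 2 of Sun (2022) fails for every distribution, so Theorem 3.1 of that paper does not apply. Its Appendix D suggests that two parameters can be identified, but the two rows of the matrix examined there for R-SMD are proportional, because $E\tilde P=0$. Model \eqref{e:model} may well be identified through interactions of $Z$ with $X$. Conditioning on $Z$ alone leaves the set
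\[
\Theta_Z=\{\theta:E[\tilde y-\tilde P'\theta|Z]=0\}=\theta_0+\ker M .
\]

When $A$ is singular, small terms determine the estimator, so we have to say how it is computed.

\begin{asu}\label{a:impl} (Implementation)\\
(a) $\En\hat P=0$ and $\En\hat y=0$.\\
(b) $\hat c_l=\hat M^*\hat\omega_l$ for some $\hat\omega_l\in\cH$, with $\hat\omega_l=0$ for R-SMD.\\
(c) The errors $\hat P-\tilde P$, $\hat y-\tilde y$ and $\hat\omega-\omega(X)$ are $o_p(1)$ in $\|\cdot\|_{n,2}$.
\end{asu}

Part (a) holds for least squares or Lasso residuals with an unpenalized intercept. It holds for any other residuals after recentering.

Part (b) says that the auxiliary regressions are fitted in the same way. Their responses are $\hat M^*\phi_l$ and $\langle\bar\phi,\phi_l\rangle$. A common linear smoother, or a common estimate of the law of $Z$ given $X$, gives fitted values $\hat M^*\hat m(X_l)$ and $\langle\bar\phi,\hat m(X_l)\rangle$. Then (b) holds with $\hat\omega=\hat m/\langle\bar\phi,\hat m\rangle$. For binary $Z$ all the responses are affine in $Z_l$, so any learner that commutes with affine changes of the response will do. An example is the cross-validated Lasso with an intercept, common folds and a penalty grid that scales with the response. We do not analyze implementations that violate (b), in which tuning noise enters the estimating equation.

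When $Z$ is independent of $X$, the auxiliary regressions are constant. We call D-RSMD \emph{pooled} if they are fitted by constants, that is, if $\hat\omega=\bar\phi/\|\bar\phi\|^2$.

\begin{prop}\label{p:exact} (Hidden normal equations)\\
Under Assumptions \ref{a:model}(c) and \ref{a:impl}(a)--(b), in every sample,
\begin{equation}\label{e:h}
\hat h_l=\hat M^*\hat s_l-\hat P_l/n,\qquad \hat s_l=\phi_l-(\langle\bar\phi,\phi_l\rangle-1/n)\,\hat\omega_l .
\end{equation}
Every solution of \eqref{e:est} satisfies $a'\En[\hat P(\hat y-\hat P'\hat\theta)]=0$ for all $a\in\ker\hat M$. This subspace has dimension at least $p-K+1$.
\end{prop}

With a binary instrument, at least $p-1$ of the $p$ equations that define $\hat\theta$ are therefore exactly least squares normal equations.

\section{Large Sample Theory}\label{s:large}

From now on $d=p-r\ge1$. Let the columns of the $p\times d$ matrix $U$ be a basis of $\ker M$, and put
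\[
Q=U'\tilde P,\qquad\Sigma_Q=E[QQ'],\qquad b_0=\Sigma_Q^{-1}E[Q\epsilon].
\]
The best-fitting point of $\Theta_Z$ is
\[
\LS=\arg\min_{\theta\in\Theta_Z}E(\tilde y-\tilde P'\theta)^2=\theta_0+Ub_0 .
\]
It does not depend on the kernel.

We call the instrument \emph{saturated} if $K<\infty$ and $r=K-1$. Every relevant binary instrument is saturated. In the saturated case $\ran M=\cH_0$, which we identify isometrically with $\R^r$. With $\Pi_0$ the orthogonal projection on $\cH_0$, define
\[
s=\phi-\langle m_0,\phi\rangle\omega(X),\qquad S=\Pi_0s,\qquad H=\begin{pmatrix}S\\Q\end{pmatrix},\qquad J=E[H\tilde P'].
\]
The instruments $S$ are functions of $(X,Z)$ and hence valid. Nothing in Assumption \ref{a:model} makes $Q$ valid.

\begin{theorem}\label{t:limit} (Probability limit with a saturated instrument)\\
Let Assumptions \ref{a:model} and \ref{a:impl} hold, and let the instrument be saturated. If $J$ is nonsingular, then \eqref{e:est} has a unique solution with probability tending to one, and
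\[
\hat\theta\xrightarrow{p}\theta^*=\theta_0+J^{-1}\begin{pmatrix}0\\E[Q\epsilon]\end{pmatrix}.
\]
In particular, $\hat\theta$ is consistent if and only if $E[Q\epsilon]=0$. For R-SMD, and for D-RSMD when $Z$ is independent of $X$, the matrix $J$ is always nonsingular and $\theta^*=\LS$.
\end{theorem}

Distributional results need the usual rate conditions.

\begin{asu}\label{a:rate} (Nuisance estimation)\\
(a) The errors in Assumption \ref{a:impl}(c) are $o_p(n^{-1/4})$ in $\|\cdot\|_{n,2}$ and $o_p(1)$ in $\|\cdot\|_{n,4}$.\\
(b) Let $\xi$ be any fixed function of an observation, with values in $\R$ or $\cH$, such that $E\|\xi\|^4<\infty$ and $E[\xi|X]=0$. Then $\En[\xi(\hat P-\tilde P)']$ and $\En[\xi(\hat y-\tilde y)]$ are $o_p(n^{-1/2})$.
\end{asu}

Part (b) holds for recentered cross-fitted residuals (Chernozhukov et al., 2018) when the regression errors $\Delta$ are $o_p(1)$ in $L^4$. Indeed, given the training data, the average of $\xi\Delta(X)$ over a fold has mean zero and second moment $O(n^{-1}\|\xi\|_4^2\|\Delta\|_4^2)$. Recentering adds an $o_p(1)$ multiple of $\En\xi=O_p(n^{-1/2})$.

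Let $e=\tilde y-\tilde P'\theta^*$. Since $E[Qe]=0$, there is a unique $\lambda\in\cH_0$ with $E[\tilde Pe]=M^*\lambda$. It vanishes only if unrestricted least squares also converges to $\theta^*$. Let $\hat S=\Pi_0\hat s$, and let $\hat U$ be the orthogonal projection of $U$ on $\ker\hat M$. Put $\ell(X)=\langle\lambda,m(X)\rangle$ and
\[
\psi=\begin{pmatrix}Se\\Q(e-\langle\lambda,\tilde\phi\rangle)\end{pmatrix},\qquad
R_n=\begin{pmatrix}\En[(\hat S-S)e]\\-\hat U'\En[\hat P\ell(X)]\end{pmatrix}.
\]
With $\hat\epsilon=\hat y-\hat P'\hat\theta$, the sandwich variance estimator for \eqref{e:est} is
\[
\hat V=n^{-1}(\En[\hat h\hat P'])^{-1}\,\En[\hat h\hat h'\hat\epsilon^2]\,(\En[\hat P\hat h'])^{-1}.
\]

\begin{theorem}\label{t:normal} (Asymptotic normality and standard errors)\\
Let $\hat\theta$ be D-RSMD. Let Assumptions \ref{a:model}--\ref{a:rate} hold, with a saturated instrument and nonsingular $J$. Then
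\begin{equation}\label{e:expand}
\hat\theta-\theta^*=\{J^{-1}+o_p(1)\}\{\En\psi+R_n+o_p(n^{-1/2})\}.
\end{equation}
(i) If $Z$ is independent of $X$ and the estimator is pooled, then
\[
\sqrt n(\hat\theta-\LS)\xrightarrow{d}N\big(0,\;J^{-1}E[\psi\psi'](J^{-1})'\big),
\]
and the sample analog of this variance is consistent.\\
(ii) If $\ell(X)$ is not constant, there are nuisance errors satisfying Assumptions \ref{a:impl} and \ref{a:rate} for which $n^{1/3}(\hat\theta-\theta^*)$ has a nonzero probability limit.\\
(iii) In all cases, $n\hat V\xrightarrow{p}J^{-1}E[HH'e^2](J^{-1})'$. If the term $j=l$ is kept in the middle factor of $\hat V$, as displayed in Equation (11) of Sun (2022), the same holds with $(S',0)'$ in place of $H$ in the middle factor.
\end{theorem}

By (iii), reported standard errors are $O_p(n^{-1/2})$ for every coefficient, however many there are. Looking for very large standard errors, the diagnostic suggested in Section 2 of Sun (2022), will not detect the singular Jacobian. The sandwich also omits the term $Q\langle\lambda,\tilde\phi\rangle$, which arises because $\ker M$ is estimated. Part (ii) shows that Neyman orthogonality can be lost when the instrument depends on the controls.

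We now drop saturation and allow any instrument that is independent of $X$. Rank deficiency remains a natural case. If $E[W|X,Z]=a_0(X)+a_1(X)a_2(Z)$, then $r\le1$ in the interaction model, even when $Z$ is continuous.

Let $e=\tilde y-\tilde P'\LS$. Let $\Pi$ be the orthogonal projection on the complement of $\ran M$ for R-SMD, and on the complement of $\ran M+\R m_0$ for D-RSMD. Let $(G,\eta)\in\cH^d\times\cH$ be centered Gaussian with the covariance of $\Pi\tilde\phi\,(Q',e)$. We regard $G$ as a map from $\R^d$ to $\cH$.

\begin{theorem}\label{t:general} (Limit law for an arbitrary randomized instrument)\\
Let Assumptions \ref{a:model}--\ref{a:rate} hold, let $Z$ be independent of $X$, and let $\hat\theta$ be R-SMD or pooled D-RSMD.\\
(i) The matrix $G^*G-\Sigma_Q$ is almost surely nonsingular, and
\begin{equation}\label{e:law}
\hat\theta\xrightarrow{d}\LS+U(G^*G-\Sigma_Q)^{-1}G^*\eta .
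\end{equation}
(ii) If the instrument is saturated, the limit equals $\LS$. If it is not, and $\Var((Q',\epsilon)'|Z)$ is almost surely nonsingular, the support of the limit is all of $\Theta_Z$.\\
(iii) Let $\chi$ be a bounded function of an observation with $E[\chi|X,Z]=E[\chi\epsilon|X,Z]=0$. Suppose that the data are drawn from the law with density $1+\chi/\sqrt n$ relative to the original one. Then \eqref{e:law} holds with $(G+\Gamma,\eta-\Gamma b_0)$ in place of $(G,\eta)$, where $\Gamma=E[\chi\Pi\tilde\phi Q']$ and all population quantities refer to the original law.
\end{theorem}

The laws in (iii) preserve the model, $\theta_0$ and randomization, and they add a weak first stage in the directions $U$. To see its effect, take $d=1$ and $K=r+2$, and let $\Var((Q,e)'|Z)=\mathrm{diag}(1,\sigma^2)$. Then $\Pi\cH_0$ is one-dimensional, so $\Gamma$ is a number $\gamma$. With $\tau=E\|\Pi\tilde\phi\|^2$ and independent standard normal $N_1$ and $N_2$,
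\begin{equation}\label{e:pole}
\hat\theta-\theta_0\xrightarrow{d}U\left\{b_0+\frac{(\gamma+\sqrt\tau N_1)(\sigma\sqrt\tau N_2-\gamma b_0)}{(\gamma+\sqrt\tau N_1)^2-1}\right\}.
\end{equation}
The number $\tau$ can be small. For D-RSMD with the standard Gaussian kernel, $Z\sim\mathrm{Bin}(2,1/2)$ and a first stage linear in $Z$, it is $1-\langle\phi(1),m_0\rangle^2/\|m_0\|^2\approx0.07$.

As $\tau\to0$ with $\gamma^2\ne1$, the term in braces tends to $b_0/(1-\gamma^2)$. A strengthening first stage thus amplifies the least squares bias, drives it through a pole and reverses its sign before removing it. The pole matters even when $b_0=0$. The term in braces then tends to zero for $\gamma^2\neq1$, and to a Cauchy variable with scale $\sigma/2$ for $\gamma^2=1$.

\section{Simulation Designs in Closed Form}\label{s:designs}

The theory gives the large sample outcome of simple Monte Carlo designs, so we calculate rather than simulate. Throughout this section $P=W(1,X_1')'$, $Z\in\{0,1\}$, $\tilde W=W-E[W|X]$ and $\tilde Z=Z-E[Z|X]$. We assume $E[\tilde ZW]\ne0$ and put
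\[
x_c=E[\tilde ZWX_1]/E[\tilde ZW].
\]
For a randomized instrument and a binary treatment that satisfies monotonicity, $x_c$ is the mean of $X_1$ among compliers (Abadie, 2003).

\begin{prop}\label{p:binary} (The hidden instrument)\\
Under Assumption \ref{a:model}, the limiting instruments $H$ of D-RSMD are, up to a nonsingular linear transformation,
\[
\tilde Z/g_\kappa(X)\qquad\text{and}\qquad Q=\tilde W(X_1-x_c).
\]
If $Z$ is independent of $X$, then
\begin{equation}\label{e:bias}
\theta^*_{wx}-\theta_{wx0}=\Sigma_Q^{-1}E[(X_1-x_c)W\epsilon],\qquad \theta_w^*-\theta_{w0}=-x_c'(\theta^*_{wx}-\theta_{wx0}).
\end{equation}
\end{prop}

Under randomization, the fitted effect is correct at $X_1=x_c$. Its slope is chosen by least squares. The two examples below use pooled D-RSMD.

\begin{example}\label{x:spurious} (Spurious heterogeneity)
Let $X=X_1$ and $Z$ be fair coins and let $v$ be uniform on $(0,1)$, all independent. Set $W=Z\,1\{v\le(1+X)/2\}$ and $y=\epsilon=1/2-v$, so that the treatment has no effect on anyone. Here $x_c=2/3$, $\Sigma_Q=1/18$ and $E[(X-x_c)W\epsilon]=-1/48$. Hence
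\[
\hat\theta\xrightarrow{p}(1/4,\,-3/8)',
\]
and the $t$-test of homogeneity rejects with probability tending to one. The estimated effect tends to $-1/8$ in the group $X=1$, where compliance is perfect.
\end{example}

\begin{example}\label{x:size} (Consistency with the wrong size)
Let $X$ be independent of $(W,Z,\epsilon)$, let $X_1$ be scalar, and let $W$ and $Z$ each be fair coins. Put $\rho_Z=\Corr(W,Z)$ and $\rho_\epsilon=\Corr(W,\epsilon)$. Now $\theta^*=\theta_0$, and the influence function of $\hat\theta_{wx}$ is
\[
\Sigma_Q^{-1}Q\left\{\epsilon-\tilde Z\,\frac{\Cov(W,\epsilon)}{\Cov(W,Z)}\right\}.
\]
Measure asymptotic variances in units of $4\Var(\epsilon)/\Var(X_1)$. The variance reported by $\hat V$ is $1$, and the true variance is $1+\rho_\epsilon^2/\rho_Z^2$. The estimator with instruments $\tilde Z(1,X_1)$ has variance $1/\rho_Z^2$. A nominal 5\% test based on $\hat V$ has asymptotic size 16.6\% when $|\rho_\epsilon|=|\rho_Z|$, and the size tends to one as $|\rho_\epsilon/\rho_Z|$ grows.
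\end{example}

It remains to ask why the bias can be small in a selection model. Let $X$, $Z\sim\mathrm{Bernoulli}(q)$ and $(\epsilon,v)$ be mutually independent, with $v$ nondegenerate and of mean zero, and let
\begin{equation}\label{e:select}
W=1\{g(X)+\pi Z+v>0\},\qquad E[\epsilon|v]=\rho v,\qquad \pi>0,\quad\rho\ne0 .
\end{equation}
We hold $q$ and the law of $(\epsilon,v)$ fixed, with $E\epsilon^4<\infty$. A \emph{design} is a choice of $g$ and of the law of $X$ for which Assumption \ref{a:model} holds and $E[\tilde ZW]\ne0$.

\begin{theorem}\label{t:select} (When the hidden instrument is valid)\\
Consider model \eqref{e:select}.\\
(i) Fix $\pi$. Then $\theta^*=\theta_0$ in every design if and only if $v/\pi+Nq\sim\mathrm{Bin}(N,q)$ for some integer $N\ge1$.\\
(ii) Let $v$ have a positive continuous density. Then $\theta^*\to\theta_0$ as $\pi\downarrow0$ in every design if and only if $v$ is normal. If $v\sim N(0,1)$, then for all $\pi$ and all designs,
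\begin{equation}\label{e:bound}
\|\theta^*_{wx}-\theta_{wx0}\|\le|\rho|\,\|\Sigma_Q^{-1}\|\;E\|X_1-x_c\|\left(\frac{|q-1/2|\,\pi}{4}+\frac{\pi^2}{30}\right).
\end{equation}
\end{theorem}

In (i), the unobserved determinants of treatment are exchangeable with the lottery. Confounding then varies with $X$ in proportion to compliance, and centering at $x_c$ cancels it. The proofs reduce both parts to Stein identities (Stein, 1981; Ehm, 1991).

The centering is essential. Take $v\sim N(0,1)$ and a single binary covariate. As $\pi\downarrow0$, the bias of the ordinary least squares interaction coefficient tends to $\rho\{\Lambda(g(1))-\Lambda(g(0))\}$, where $\Lambda=\Phi'/\{\Phi(1-\Phi)\}$. This is not zero in general, whereas \eqref{e:bound} is $O(\pi^2)$ for a balanced lottery.

The simulations in Sun (2022) use a threshold model with normal errors, but with $X$ correlated with $Z$. Theorems \ref{t:general} and \ref{t:select} therefore suggest explanations of those results and do not prove them. The small bias in Table 1 of that paper is in line with the cancellation just described. In its Table 8, with a three-valued instrument, the median absolute deviation of $\hat\theta_{wx}$ \emph{rises} from 0.106 to 0.145 to 0.714 as $n$ goes from 2,000 to 3,000 to 5,000. An approach to the pole in \eqref{e:pole} would have this effect.

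\section{Empirical Application Revisited}\label{s:emp}

Sun (2022) uses the Oregon lottery to study how the effect of Medicaid on medical debt varies with income. We have not seen the code or reanalyzed the data. The comments below apply to the extent that the implementation satisfies Assumption \ref{a:impl}.

Table 2 of that paper reports five coefficients estimated from the lottery alone. By Proposition \ref{p:exact}, at least four of the five defining equations are least squares normal equations. In Table 3, the lottery-only standard errors of the income interaction are 0.036, 0.031 and 0.040 in the three age groups. Those of GMM are 0.096, 0.085 and 0.094. The ratios, about 0.4, are what Example \ref{x:size} gives for a correlation of that size between lottery and enrollment.

For ages 21--35, D-RSMD estimates the interaction as $0.058$ with the lottery alone, and as $-0.252$ when the lottery is also interacted with income. Sun takes the disagreement as evidence against the interacted instrument. Within the model, the evidence points the other way. The interacted instrument is valid by Assumption \ref{a:model}(a), while the lottery-only estimate needs the additional restriction $E[(X_1-x_c)W\epsilon]=0$. Its significant interactions are evidence of heterogeneous effects only under that restriction. The estimates of a homogeneous effect have $p=1$ and are not subject to this problem.

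\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. \emph{Journal of Econometrics} 113.

Angrist, J., G. Imbens and A. Krueger (1999). Jackknife instrumental variables estimation. \emph{Journal of Applied Econometrics} 14.

Antoine, B. and P. Lavergne (2014). Conditional moment models under semi-strong identification. \emph{Journal of Econometrics} 182.

Antoine, B. and P. Lavergne (2023). Identification-robust nonparametric inference in a linear IV model. \emph{Journal of Econometrics} 235.

Antoine, B. and P. Lavergne (2026). Pivotal and identification-robust nonparametric inference in linear IV models. arXiv:2606.12185.

Antoine, B. and X. Sun (2022). Partially linear models with endogeneity: a conditional moment-based approach. \emph{Econometrics Journal} 25.

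Bierens, H. (1982). Consistent model specification tests. \emph{Journal of Econometrics} 20.

Bun, M. and T. Harrison (2019). OLS and IV estimation of regression models including endogenous interaction terms. \emph{Econometric Reviews} 38.

Caetano, C. and J. C. Escanciano (2021). Identifying multiple marginal effects with a single instrument. \emph{Econometric Theory} 37.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.

Choi, I. and P. C. B. Phillips (1992). Asymptotic and finite sample distribution theory for IV estimators and tests in partially identified structural equations. \emph{Journal of Econometrics} 51.

Ehm, W. (1991). Binomial approximation to the Poisson binomial distribution. \emph{Statistics and Probability Letters} 11.

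Escanciano, J. C. (2018). A simple and robust estimator for linear regression models with strictly exogenous instruments. \emph{Econometrics Journal} 21.

Jakobsen, M. and J. Peters (2022). Distributional robustness of K-class estimators and the PULSE. \emph{Econometrics Journal} 25.

Lavergne, P. and V. Patilea (2013). Smooth minimum distance estimation and testing with conditional estimating equations: uniform in bandwidth theory. \emph{Journal of Econometrics} 177.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{Journal of Business and Economic Statistics} 30.

Nagar, A. (1959). The bias and moment matrix of the general $k$-class estimators of the parameters in simultaneous equations. \emph{Econometrica} 27.

Nizalova, O. and I. Murtazashvili (2016). Exogenous treatment and endogenous factors: vanishing of omitted variable bias on the interaction term. \emph{Journal of Econometric Methods} 5.

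Phillips, P. C. B. (1989). Partially identified econometric models. \emph{Econometric Theory} 5.

Robinson, P. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56.

Staiger, D. and J. Stock (1997). Instrumental variables regression with weak instruments. \emph{Econometrica} 65.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 9.

Sun, X. (2022). Estimation of heterogeneous treatment effects using a conditional moment based approach. arXiv:2210.15829. Numbering follows the version of October 2024.

Tsyawo, E. (2023). Feasible IV regression without excluded instruments. \emph{Econometrics Journal} 26.

van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Zhao, A., P. Ding and F. Li (2025). Two-stage least squares with treatment-covariate interactions for treatment effect heterogeneity. arXiv:2502.00251.

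\endgroup

\appendix
\section{Appendix: Proofs of the Theoretical Results}

\subsection{Proof of Proposition \ref{p:rank}}

For a finite signed measure $\mu$ on the support of $Z$,
\begin{equation}\label{e:inj}
\Big\|\int\phi\,d\mu\Big\|^2=\int\Big|\int e^{it'z}d\mu(z)\Big|^2d\nu(t).
\end{equation}
The inner integral is continuous in $t$ and $\nu$ has full support, so \eqref{e:inj} vanishes only if $\mu=0$. This is the argument of Bierens (1982). It gives the description of $\ker M$. It also shows that the $\phi(z)$ are linearly independent, so $\dim\cH=K$ and $\dim\cH_0=K-1$.

Since $E\tilde P=0$, we have $M=E[(\phi-\phi(z_0))\tilde P']$ for any support point $z_0$. Thus $\ran M\subset\cH_0$ and $r\le K-1$. Finally, integrating out observation $j$ gives
\[
A=E\big[M^*\{\phi-\langle m_0,\phi\rangle\omega(X)\}\tilde P'\big],
\]
so $Ma=0$ implies $a'A=0$. \qed

\subsection{Proof of Proposition \ref{p:exact}}

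Because $\kappa_{ll}=1$,
\[
\frac1n\sum_{j\ne l}\kappa_{jl}\hat P_j=\hat M^*\phi_l-\frac{\hat P_l}n,\qquad \frac1n\sum_{j\ne l}\kappa_{jl}=\langle\bar\phi,\phi_l\rangle-\frac1n .
\]
With Assumption \ref{a:impl}(b), this gives \eqref{e:h}. If $\hat Ma=0$, then $a'\hat h_l=-a'\hat P_l/n$, which gives the normal equations. By Assumption \ref{a:impl}(a), $\ran\hat M\subset\cH_0$, so $\rank\hat M\le K-1$. \qed

\subsection{Proof of Theorem \ref{t:limit}}

Since $K<\infty$ and $\kappa\geq0$, we have $g_\kappa\ge\min_z\Pr(Z=z)>0$. So $\omega$ and $S$ are bounded. Moreover,
\begin{equation}\label{e:s}
\hat s-s=-(\langle\bar\phi,\phi\rangle-1/n)(\hat\omega-\omega)-(\langle\bar\phi-m_0,\phi\rangle-1/n)\,\omega ,
\end{equation}
and therefore $\|\hat S-S\|_{n,k}\le\|\hat\omega-\omega\|_{n,k}+O_p(n^{-1/2})$ for $k=2,4$.

Regard $M$ and $\hat M$ as $r\times p$ matrices. By Assumption \ref{a:impl}(c), $\hat M\xrightarrow{p}M$, which has full row rank. With probability tending to one we may define $\hat L=(\hat M\hat M^*)^{-1}\hat M$, and then $\hat U=(I-\hat M^*\hat L)U\xrightarrow{p}U$. The limit of $\hat L$ has row space $(\ker M)^\perp$. Hence the matrix $T_n$ with row blocks $\hat L$ and $-n\hat U'$ is nonsingular with probability tending to one. By \eqref{e:h},
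\begin{equation}\label{e:H}
T_n\hat h_l=\hat H_l:=\begin{pmatrix}\hat S_l-\hat L\hat P_l/n\\ \hat U'\hat P_l\end{pmatrix}.
\end{equation}
So \eqref{e:est} is equivalent to $\En[\hat H(\hat y-\hat P'\theta)]=0$. Since $\|\hat H-H\|_{n,2}=o_p(1)$, the Cauchy--Schwarz inequality and the law of large numbers give
\[
\hat J:=\En[\hat H\hat P']\xrightarrow{p}J,\qquad \En[\hat H\hat y]\xrightarrow{p}J\theta_0+E[H\epsilon].
\]
The formula for $\theta^*$ follows from $E[S\epsilon]=0$.

In the two special cases, $s=\Pi_1\phi$. Here $\Pi_1$ is the identity for R-SMD and the orthogonal projection on $m_0^\perp$ for D-RSMD. The coordinates of $m_0$ in the basis $\{\phi(z)\}$ sum to one, so $m_0\notin\cH_0$. Hence $\langle u,\Pi_0\Pi_1u\rangle=\|\Pi_1u\|^2>0$ for nonzero $u\in\cH_0$.

Suppose that $Ja=0$. The first block gives $\Pi_0\Pi_1Ma=0$, so $Ma=0$ and $a=Ub$ for some $b$. The second block gives $\Sigma_Qb=0$. Thus $a=0$, and $J$ is nonsingular. Finally, $\tilde y-\tilde P'\LS$ is orthogonal to $Q$ and to every function of $Z$, including $S$. So $\theta^*=\LS$. \qed

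\subsection{Proof of Theorem \ref{t:normal}}

Let $\hat e=\hat y-\hat P'\theta^*$, so that $\hat\theta-\theta^*=\hat J^{-1}\En[\hat H\hat e]$. Up to $O_p(1/n)$, the first block of $\En[\hat H\hat e]$ is
\[
\En[Se]+\En[(\hat S-S)e]+\En[S(\hat e-e)]+\En[(\hat S-S)(\hat e-e)].
\]
For D-RSMD, $E[s|X]=m-g_\kappa\omega=0$. The third term is therefore $o_p(n^{-1/2})$ by Assumption \ref{a:rate}(b). So is the fourth, by Assumption \ref{a:rate}(a) and \eqref{e:s}.

For the second block, note that $\hat U'\En[\hat P\langle\lambda,\phi\rangle]=\hat U'\hat M^*\lambda=0$. With $\zeta=e-\langle\lambda,\tilde\phi\rangle$, this gives the exact identity
\[
\hat U'\En[\hat P\hat e]=\hat U'\En[\hat P(\zeta+\hat e-e)]-\hat U'\En[\hat P\ell(X)].
\]
Both $\zeta$ and $\tilde P$ have mean zero given $X$, so Assumption \ref{a:rate} yields
\[
\En[\hat P(\zeta+\hat e-e)]=\En[\tilde P\zeta]+o_p(n^{-1/2}).
\]
By the definition of $\lambda$, $E[\tilde P\zeta]=0$. Thus $\En[\tilde P\zeta]=O_p(n^{-1/2})$ and $\hat U'\En[\tilde P\zeta]=\En[Q\zeta]+o_p(n^{-1/2})$. This proves \eqref{e:expand}.

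(i) The function $\ell$ is constant, so the second block of $R_n$ is zero by centering. The difference $\hat S-S$ is a function of $Z$ that is $o_p(1)$ at each of the $K$ support points. Since $E[e|Z]=0$, each $\En[1\{Z=z\}e]$ is $O_p(n^{-1/2})$. Hence $R_n=o_p(n^{-1/2})$, and the central limit theorem applies to $\En\psi$.

The sample analog of the variance uses $\hat J$, $\hat\lambda=\hat L\En[\hat P\hat\epsilon]\xrightarrow{p}\lambda$ and
\[
\hat\psi=\begin{pmatrix}\hat S\hat\epsilon\\ \hat U'\hat P(\hat\epsilon-\langle\hat\lambda,\phi-\bar\phi\rangle)\end{pmatrix}.
\]
It is the same for every basis of $\ker\hat M$, so it does not require knowledge of $U$. Each factor of $\hat\psi$ converges in $\|\cdot\|_{n,4}$. Hence $\|\hat\psi-\psi\|_{n,2}=o_p(1)$, which gives consistency.

(ii) Take $\hat\omega=\omega$ and $\hat y=\tilde y-\En\tilde y$. Let $\hat P$ be the recentered version of $\tilde P-n^{-1/3}a\,\ell(X)$, where $0\ne a\in\ker M$. Assumptions \ref{a:impl} and \ref{a:rate} hold because $\ell$ is bounded. The first block of $R_n$ is $O_p(n^{-1/2})$. The second is $n^{-1/3}\{U'a\Var(\ell(X))+o_p(1)\}$, and $U'a\ne0$.

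(iii) Replacing $\hat h$ by $T_n\hat h$ leaves $\hat V$ unchanged, so $n\hat V=\hat J^{-1}\En[\hat H\hat H'\hat\epsilon^2](\hat J^{-1})'$. The limit follows from $\|\hat H-H\|_{n,4}+\|\hat\epsilon-e\|_{n,4}=o_p(1)$. Keeping the term $j=l$ turns $\hat h_l$ into $\hat M^*(\hat s_l-\hat\omega_l/n)$. Its image under $T_n$ has first block $\hat S_l-\Pi_0\hat\omega_l/n$ and second block zero. \qed

\subsection{Proof of Theorem \ref{t:general}}

\emph{Step 1: the rescaled system.} Let $\Pi_1$ be as above, and let $\hat\Pi_1$ be its analog with $\bar\phi$ in place of $m_0$. By \eqref{e:inj}, $m_0\neq0$, so $\hat\Pi_1\xrightarrow{p}\Pi_1$ in operator norm. Put $\hat e=\hat y-\hat P'\LS$, $\hat\Sigma=\En[\hat P\hat P']$ and $\delta=\theta-\LS$. The vector $\hat s_l$ equals $\hat\Pi_1\phi_l$ plus a constant, and the constant drops out by centering. So \eqref{e:est} reads
\[
\hat M^*\hat\Pi_1(\En[\phi\hat e]-\hat M\delta)=n^{-1}(\En[\hat P\hat e]-\hat\Sigma\delta).
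\]
Let the columns of $U_1$ be a basis of $(\ker M)^\perp$, and write $\delta=U_1t/\sqrt n+Ub$. Define
\[
\hat F=\hat\Pi_1\hat MU_1,\qquad \hat G=\sqrt n\,\hat\Pi_1\hat MU,\qquad\hat\eta=\sqrt n\,\hat\Pi_1\En[\phi\hat e].
\]
Multiply the equation by $\sqrt nU_1'$ and by $nU'$. Since $\hat\Sigma\xrightarrow{p}\Sigma$, $\En[\hat P\hat e]\xrightarrow{p}E[\tilde Pe]$ and $E[Qe]=0$, we obtain
\begin{equation}\label{e:system}
\left\{\begin{pmatrix}\hat F^*\hat F&\hat F^*\hat G\\ \hat G^*\hat F&\hat G^*\hat G-\Sigma_Q\end{pmatrix}+o_p(1)\right\}\begin{pmatrix}t\\b\end{pmatrix}=\begin{pmatrix}\hat F^*\hat\eta\\ \hat G^*\hat\eta\end{pmatrix}+o_p(1).
\end{equation}
The remainders do not depend on $(t,b)$.

\emph{Step 2: limits of the coefficients.} By independence, $\tilde\phi=\phi-m_0$. Centering and Assumption \ref{a:rate}(b) give
\[
\sqrt n\,\En[\phi(\hat P'U,\hat e)]=\sqrt n\,\En[\tilde\phi(Q',e)]+o_p(1).
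\]
The summands on the right have mean zero, because $E[Q|Z]=0$ and $E[e|Z]=0$, and they have finite second moments. By the central limit theorem in a separable Hilbert space, $(\hat G,\hat\eta)\xrightarrow{d}(G_1,\eta_1)$. The limit is centered Gaussian with the covariance of $\Pi_1\tilde\phi(Q',e)$.

Also $\hat F\xrightarrow{p}F=\Pi_1MU_1$, and $F$ is injective. Indeed, $\Pi_1Ma=0$ implies $E[\phi(a'\tilde P-k)]=0$ for some constant $k$. By \eqref{e:inj}, $E[a'\tilde P|Z]=k$, so $k=0$ and $a\in\ker M$.

Now $\Pi=\Pi_1-F(F^*F)^{-1}F^*$. Eliminating $t$ from the limit of \eqref{e:system} therefore leaves
\[
(G^*G-\Sigma_Q)b=G^*\eta,\qquad (G,\eta)=(\Pi G_1,\Pi\eta_1).
\]

\emph{Step 3: nonsingularity.} Let $\mathcal D(G)=\det(G^*G-\Sigma_Q)$, which is continuous with $\mathcal D(0)\ne0$. Take a Karhunen--Lo\`eve expansion $G=\sum_kN_kG^{(k)}$ with independent standard normal $N_k$, and let $G_{>j}=\sum_{k>j}N_kG^{(k)}$. Given $G_{>j}$, the determinant $\mathcal D(G)$ is a polynomial in $(N_1,\dots,N_j)$ with constant term $\mathcal D(G_{>j})$. A nonzero polynomial vanishes on a null set, and $G_{>j}\to0$ in probability. Hence
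\[
\Pr(\mathcal D(G)=0)\le\Pr(\mathcal D(G_{>j})=0)\to0 .
\]
The limit matrix in \eqref{e:system} is thus almost surely nonsingular. By the continuous mapping theorem, the solution $(t,b)$ exists with probability tending to one and converges in distribution. Since $U_1t/\sqrt n=o_p(1)$, this proves (i).

\emph{Step 4: the support.} Let $\cH_1$ be the closure of $\Pi\cH_0$. Since $\tilde\phi\in\cH_0$, the pair $(G,\eta)$ lies in $\cH_1^{d+1}$. Under saturation $\cH_0=\ran M$, so $\cH_1=\{0\}$ and the limit is $\LS$.

Conversely, suppose that $\cH_1=\{0\}$. For R-SMD this means $\cH_0\subset\ran M$. For D-RSMD, $\Pi m_0=0$ then gives $\Pi\phi(z)=0$ for all support points, so $\cH\subset\ran M+\R m_0$. In either case $K\le r+1$, and the instrument is saturated.

Now let the instrument be unsaturated, with $\Var((Q',\epsilon)'|Z)$ nonsingular. Then $\Omega(Z)=\Var((Q',e)'|Z)$ is nonsingular too. For $(u_1,\dots,u_{d+1})\in\cH_1^{d+1}$, let $\alpha(Z)$ have components $\langle u_i,\tilde\phi\rangle$. The corresponding linear functional of $(G,\eta)$ has variance $E[\alpha(Z)'\Omega(Z)\alpha(Z)]$. If this is zero, then $\alpha=0$ on the support of $Z$, by continuity. Each $u_i=\Pi u_i$ is then orthogonal to $\cH_0$, hence to $\cH_1$, hence zero.

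So $(G,\eta)$ has an injective covariance operator on $\cH_1^{d+1}$, and its support is that whole space. Take a unit vector $u\in\cH_1$, a number $k$, and $a\in\R^d$ with $a'\Sigma_Q^{-1}a<1$. The map $(G,\eta)\mapsto(G^*G-\Sigma_Q)^{-1}G^*\eta$ is continuous at $(ua',ku)$, where it equals
\[
-k\,\Sigma_Q^{-1}a/(1-a'\Sigma_Q^{-1}a).
\]
These values fill $\R^d$, which proves (ii).

\emph{Step 5: local sequences.} The log likelihood ratio is $\sqrt n\En\chi-E\chi^2/2+o_p(1)$. The laws are therefore contiguous, and all $o_p(1)$ terms remain negligible.

We use Le Cam's third lemma (van der Vaart and Wellner, 1996, Theorem 3.10.7). It states that if a statistic and a contiguous likelihood ratio converge jointly to $(T,L)$ under the original law, then the statistic has the limit law $E[1\{T\in\cdot\}L]$ under the alternative. Here $(\hat G,\hat\eta)$ and the log likelihood ratio have a jointly Gaussian limit. The lemma thus shifts $(G,\eta)$ by
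\[
E[\chi\Pi\tilde\phi(Q',e)]=(\Gamma,-\Gamma b_0),
\]
where we used $e=\epsilon-Q'b_0$ and $E[\chi\epsilon|X,Z]=0$. The shifted law is absolutely continuous with respect to the original one, so the conclusion of Step 3 carries over. This proves (iii). \qed

\section{Appendix: Identification with a Binary Instrument}

\subsection{Proof of Proposition \ref{p:binary}}

We have $\tilde P=\tilde W(1,X_1')'$ and
\[
M=\{\phi(1)-\phi(0)\}E[Z\tilde P']=\{\phi(1)-\phi(0)\}\,E[\tilde ZW]\,(1,x_c').
\]
So the instrument is saturated, and we may take $U'=(-x_c,\ I)$. This gives $Q=\tilde W(X_1-x_c)$.

Put $k_z=\langle m_0,\phi(z)\rangle>0$. Given $X$, the vector $s$ is affine in $Z$ and has mean zero. Hence
\[
s=\tilde Z\left\{\phi(1)-\phi(0)-(k_1-k_0)\frac{m(X)}{g_\kappa(X)}\right\}=\frac{\tilde Z}{g_\kappa(X)}\{k_0\phi(1)-k_1\phi(0)\}.
\]
The inner product of the last braces with $\phi(1)-\phi(0)$ is $(k_0+k_1)\{1-\kappa(0,1)\}>0$. So $S$ is a nonzero multiple of $\tilde Z/g_\kappa(X)$. Under independence $\theta^*=\theta_0+Ub_0$, and $E[Q\epsilon]=E[(X_1-x_c)W\epsilon]$. This is \eqref{e:bias}. \qed

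\subsection{Proof of Theorem \ref{t:select}}

Define
\[
C(t)=E[v\,1\{v+\pi Z>t\}],\qquad D(t)=\Pr(t-\pi<v\le t).
\]
Then $E[(Z-q)1\{v+\pi Z>t\}]=q(1-q)D(t)$. With $T=-g(X)$, the definition of $x_c$ and \eqref{e:bias} give
\begin{equation}\label{e:CD}
E[(X_1-x_c)D(T)]=0,\qquad \theta^*_{wx}-\theta_{wx0}=\rho\,\Sigma_Q^{-1}E[(X_1-x_c)C(T)].
\end{equation}
In a \emph{two-point design}, $X=X_1$ is a fair coin and $T=t_X$. In such a design $\Sigma_Q\le1/4$ and
\begin{equation}\label{e:two}
E[(X_1-x_c)C(T)]=\frac{C(t_1)D(t_0)-C(t_0)D(t_1)}{2\{D(t_0)+D(t_1)\}}.
\end{equation}

(i) If $C$ is a multiple of $D$, then $\theta^*=\theta_0$ in every design by \eqref{e:CD}. Conversely, suppose that $\theta^*=\theta_0$ in every design. Fix $t_0$ with $D(t_0)>0$, and take any $t_1$. If $1\{v+\pi Z>t_1\}$ is almost surely constant, then $C(t_1)=D(t_1)=0$. Otherwise $(t_0,t_1)$ defines a design, and \eqref{e:two} vanishes. So $C$ is a multiple of $D$.

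The multiple is positive. Indeed, $E[v1\{v>t\}]\ge0$ for all $t$, so $C(0)\ge(1-q)E[v1\{v>0\}]>0$. Write the multiple as $\pi Nq(1-q)$ with real $N>0$, and put $B=v/\pi+Nq$. The relation $C=\pi Nq(1-q)D$ says that $E[(B-NZ)1\{v+\pi Z>t\}]=0$ for all $t$. Equivalently,
\begin{equation}\label{e:exch}
E[B-NZ\,|\,B+Z]=0.
\end{equation}
If $B\sim\mathrm{Bin}(N,q)$, it is distributed as a sum of $N$ independent copies of $Z$, and \eqref{e:exch} holds by exchangeability.

For the converse, \eqref{e:exch} implies that for every bounded measurable $u$,
\[
(1-q)E[Bu(B)]=qE[(N-B)u(B+1)].
\]
For $u=1_{(-\infty,0)}$ the left side is nonpositive and the right side is nonnegative, so $\Pr(B<0)=0$. Taking $u=1_{(j,j+1)}$ for $j=0,1,\dots$ in turn shows that $B$ is integer valued. Taking $u=1_{\{j+1\}}$ gives
\[
(1-q)(j+1)\Pr(B=j+1)=q(N-j)\Pr(B=j).
\]
Hence $\Pr(B=j)=\Pr(B=0)\binom Nj\{q/(1-q)\}^j$. For $N>0$ these numbers are all nonnegative only if $N$ is an integer. Thus $B\sim\mathrm{Bin}(N,q)$.

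(ii) Let $f$ be the density of $v$. As $\pi\downarrow0$, we have $D(t)/\pi\to f(t)$ and $C(t)\to\int_t^\infty xf(x)\,dx$. If the bias tends to zero in all two-point designs, then \eqref{e:two} gives
\[
\int_t^\infty xf(x)\,dx=kf(t)\quad\text{for all }t,
\]
with a constant $k>0$. Thus $f$ is continuously differentiable and $kf'(t)=-tf(t)$, so $v$ is normal.

Conversely, let $v$ be normal. After rescaling the index, we may assume $v\sim N(0,1)$. Then
\[
C(t)=(1-q)f(t)+qf(t-\pi),\qquad D(t)=\int_{t-\pi}^tf(x)\,dx .
\]
The error bound for the trapezoidal rule gives
\[
\Big|C(t)-\frac{D(t)}\pi\Big|\le\Big|q-\frac12\Big|\,\pi\sup|f'|+\frac{\pi^2}{12}\sup|f''|\le\frac{|q-1/2|\,\pi}4+\frac{\pi^2}{30},
\]
since $\sup|f'|<1/4$ and $\sup|f''|<2/5$. By the first equation in \eqref{e:CD}, we may replace $C$ by $C-D/\pi$ in the second. This proves \eqref{e:bound}.

Finally, let $\pi\downarrow0$. By dominated convergence, $x_c\to x_0=E[X_1f(T)]/E[f(T)]$ and
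\[
\Sigma_Q\to E\big[\Phi(T)\{1-\Phi(T)\}(X_1-x_0)(X_1-x_0)'\big].
\]
The limit is nonsingular, because Assumption \ref{a:model}(b) forces $\Var(X_1)$ to be nonsingular. By \eqref{e:bound} and \eqref{e:bias}, $\theta^*\to\theta_0$. \qed

\end{document}
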